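# A SHORT PROOF OF SCHUSTER'S THEOREM ON THE JOINT ASYMPTOTIC NORMALITY OF KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Schuster proved that the Nadaraya–Watson estimates at finitely many distinct points of positive design density are asymptotically independent and normal. He assumed a nonnegative kernel, a finite third moment, bandwidths with $na_n^3\to\infty$ and $na_n^5\to0$, and regularity conditions on the kernel and the distribution. We prove this theorem under the same hypotheses by reading the distribution function of the estimates from the signs of a single sum of independent vectors. No limit theorem for the denominator is needed.

**1. Introduction and summary.** Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ with density $f$. Given a probability density $k$ on the line and positive bandwidths $a_n\to0$, the estimate of $m(x)=E[Y\mid X=x]$ due to Nadaraya (1964) and Watson (1964) is

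$$m_n(x)=\sum_{r=1}^n Y_r\,k\Big(\frac{x-X_r}{a_n}\Big)\Big/\sum_{r=1}^n k\Big(\frac{x-X_r}{a_n}\Big).$$

It may be given any value when the denominator vanishes.

Schuster (1972) found the joint limit law of $(na_n)^{1/2}(m_n-m)$ at $d$ distinct points. His proof establishes a $2d$-dimensional central limit theorem for the numerators and denominators, corrects their centering, and applies the delta method. The shortest later arguments known to us write $m_n-m$ as a sum of weighted residuals divided by a density estimate. See Bierens (1987), and Masry (2005) or Hong and Linton (2016, equation (15)) for infinite-dimensional regressors. These arguments show that the centered sum is asymptotically normal, control its bias, prove the density estimate consistent, and combine the results by Slutsky's theorem. The denominator also receives separate treatment in the recent normal approximations of Bae and Polonik (2026).

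Here we use only the sign of the denominator. Since $k\ge0$, the position of $m_n(x)$ relative to a number $\theta$ is given by the sign of $\sum_r(Y_r-\theta)k((x-X_r)/a_n)$. We take $\theta=m(x)+z(na_n)^{-1/2}$. The residual method already needs the limit law of this sum for $z=0$. The calculation is no longer for general $z$, and it then gives the limiting distribution function at $z$ directly. Thus the mean and variance of the density estimate, its consistency, the probability that it vanishes, and the appeal to Slutsky's theorem or the delta method are all replaced by one inclusion of events. We also leave the summands uncentered, so the sum is never split into noise and bias.

The sign device is classical. It goes back to Geary (1930) and Fieller (1932) for ratios, and the form (4) below is the one Huber (1964) used for monotone estimating equations. As we recall it, clearing the denominator also underlies the large deviation results for $m_n$ of Louani (1999). The moment calculations are of the standard kind found in Parzen (1962), Schuster (1972) and Bierens (1987). Our contribution is the observation that together they give the whole of Schuster's theorem.

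**2. Statement of the theorem.** The probability density $k$ and the bandwidths $a_n\to0$ are subject to Schuster's requirements:

(i) $\sup_u\,(1+|u|)k(u)<\infty$.

(ii) $\int uk(u)\,du=0$.

(iii) $\int u^2k(u)\,du<\infty$.

(iv) $na_n^3\to\infty$ and $na_n^5\to0$.

All integrals are over the real line. Put

$$g(x)=\int f(x,y)\,dy,\qquad w(x)=\int yf(x,y)\,dy,\qquad v(x)=\int y^2f(x,y)\,dy .$$

Where $g(x)>0$, the conditional density $f(x,\cdot)/g(x)$ has mean $m(x)=w(x)/g(x)$ and variance $V[Y\mid X=x]=v(x)/g(x)-m^2(x)$.

THEOREM (Schuster). *Assume* (i)–(iv). *Let $E|Y|^3<\infty$, and let the derivatives $g',w',v',g'',w''$ exist and be bounded. Then, for any distinct $x_1,\dots,x_d$ at which $g$ is positive, the vector*

$$T_n=(na_n)^{1/2}\big(m_n(x_1)-m(x_1),\dots,m_n(x_d)-m(x_d)\big)$$

*converges in distribution to a centered normal vector $Z$ whose covariance matrix $C$ is diagonal, with*

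$$C_{jj}=\frac{V[Y\mid X=x_j]}{g(x_j)}\int k^2(u)\,du .$$

**3. Proof of theorem.** Fix $z\in R^d$. Suppressing some dependence on $n$, set

$$a=a_n,\qquad b=(na)^{1/2},\qquad \theta_j=m(x_j)+\frac{z_j}{b},\qquad \xi_j=\frac{Y-\theta_j}{b\,g(x_j)}\,k\Big(\frac{x_j-X}{a}\Big).$$

Let $S_n$ be the sum of the $n$ independent copies of $\xi=(\xi_1,\dots,\xi_d)$ obtained by putting $(X_r,Y_r)$ in place of $(X,Y)$. By (iv), $b\to\infty$, so $\theta_j\to m(x_j)$. The letter $M$ denotes constants independent of $n$ and $u$.

LEMMA. *Under the hypotheses of the theorem, $S_n$ converges in distribution to $Z-z$.*

PROOF. We claim that, for all $j$ and $l$,

$$nE\xi_j\to-z_j, \tag{1}$$

$$nE\xi_j\xi_l\to C_{jl}, \tag{2}$$

$$nE|\xi|^3\to0. \tag{3}$$

The function $p=w-\theta_jg$ has a second derivative bounded uniformly in $n$, so $|p(x_j-au)-p(x_j)+au\,p'(x_j)|\le Ma^2u^2$. Also $p(x_j)=-z_jg(x_j)/b$. The substitution $x=x_j-au$, with (ii) and (iii), therefore gives

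$$nE\xi_j=\frac{b}{g(x_j)}\int k(u)\,p(x_j-au)\,du=-z_j+O(ba^2).$$

As $ba^2=(na^5)^{1/2}\to0$, this proves (1).

With $q=v-(\theta_j+\theta_l)w+\theta_j\theta_lg$, the same substitution gives

$$nE\xi_j\xi_l=\frac1{g(x_j)g(x_l)}\int k(u)\,k\Big(u+\frac{x_l-x_j}{a}\Big)\,q(x_j-au)\,du .$$

Because $k,g',w',v'$ are bounded, the integrand is dominated by $M(1+|u|)k(u)$, which is integrable by (iii). If $j\ne l$, the integrand tends pointwise to $0$, since $k$ vanishes at infinity by (i). If $j=l$, it tends to $k^2(u)\,g(x_j)V[Y\mid X=x_j]$. Dominated convergence proves (2).

Finally, $|\xi|\le M(1+|Y|)/b$, so $nE|\xi|^3=O(n/b^3)=O((na^3)^{-1/2})$. This proves (3).

Now apply the Taylor bound $|e^{is}-1-is+s^2/2|\le|s|^3/6$ to $s=t\cdot\xi$, where $t\in R^d$. By (1)–(3),

$$Ee^{it\cdot S_n}=\big(Ee^{it\cdot\xi}\big)^n=\Big(1+\frac{-it\cdot z-\frac12\,t\cdot Ct+o(1)}{n}\Big)^n\longrightarrow e^{-it\cdot z-\frac12t\cdot Ct}=Ee^{it\cdot(Z-z)}.$$

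Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (the continuity theorem, Section 29 of [3]). The lemma follows.

To deduce the theorem, let $D_j=\sum_r k((x_j-X_r)/a)$. If $D_j>0$, then

$$S_{nj}=\frac{D_j}{b^2g(x_j)}\,(T_{nj}-z_j),$$

so $S_{nj}$ has the sign of $T_{nj}-z_j$. If $D_j=0$, all its terms vanish because $k\ge0$, and $S_{nj}=0$. Hence, with inequalities between vectors read in every coordinate,

$$\{S_n<0\}\subset\{T_n\le z\}\subset\{S_n\le0\}. \tag{4}$$

Each $C_{jj}$ is positive, since a distribution with a density has positive variance. So $Z-z$ lies on the common boundary of the two orthants in (4) with probability zero, and by the lemma the probabilities of both outer events tend to $P(Z\le z)$. Therefore $P(T_n\le z)\to P(Z\le z)$ for every $z\in R^d$, which is the assertion of the theorem. ∎
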